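\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin={25mm,30mm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{The number of atoms needed to test polyconvexity}
\author{Claude}
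\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J45, 52A05, 26B25, 44A60, 74B20}
\keywords{polyconvexity, polyconvex envelope, Jensen's inequality, finitely atomic measure,
affine independence, null Lagrangian, nonsingular bilinear map}

\begin{abstract}
A function on $m\times n$ matrices, $m,n\geq2$, that is bounded below is polyconvex if and only if
it satisfies Jensen's inequality for the probability measures that commute with all minors and have
at most $\binom{m+n}{m}$ atoms. This is Dacorogna's criterion. Henrion, Kru\v{z}\'ik, and Weis
showed that the atoms can be taken to have affinely independent vectors of minors. We ask how far
the number of atoms can be lowered. In the formula for the polyconvex envelope it cannot be lowered
at all. In the criterion, the least number for real-valued functions is exactly
$\binom{m+n}{m}-mn+1$, and a polynomial shows that one atom fewer is insufficient. If the value
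$+\infty$ is allowed, we bound the least number in terms of nonsingular bilinear maps and, for
$m,n\geq3$, signatures of quadratic null Lagrangians. For $n\times n$ matrices it equals
$\binom{2n}{n}-1-2^{\lceil\log_2n\rceil}$ whenever $n\leq9$ or $n-1$ is a power of two. For
$3\times3$ matrices the three optimal numbers are $20$, $12$, and $15$. In particular, there is a
set of fifteen $3\times3$ matrices that is not polyconvex although all its proper subsets are.
\end{abstract}
\maketitle

\section{Introduction}

Polyconvexity is the standard hypothesis in existence theorems of nonlinear elasticity
\cite{ball}. It is decided by a moment problem whose constraints are the $d=\binom{m+n}{m}-1$
minors of an $m\times n$ matrix. By Carath\'eodory's theorem, measures with $d+1$ atoms suffice,
both to compute the polyconvex envelope and to test polyconvexity by Jensen's inequality
\cite[Theorems~5.6 and~6.8]{dacorogna}. Henrion, Kru\v{z}\'ik, and Weis \cite{hkw} restricted this
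moment problem to its extreme points, which are the measures whose atoms have affinely independent
vectors of minors. These still have up to $d+1$ atoms.

The bound $d+1$ uses nothing about minors except their number. In this paper we study how much of
it is needed. To our knowledge, $d+1$ has remained the best general upper bound; see
\cite{bks,fantuzzi} for recent work on the envelope. For symmetric polyconvexity, which we do not
treat, the optimality of the corresponding bound is stated as open in \cite{bks}. The only lower
bound that we know from the literature is that two atoms are insufficient, because rank-one
convexity does not imply polyconvexity \cite{alibert-dacorogna,dacorogna}. The comparison of
such convexity notions goes back to Busemann, Ewald, and Shephard \cite{bes}.

There are three questions, and they have different answers. All functions below are assumed to be
bounded below, and $m,n\geq2$. The least numbers of atoms for small square matrices are as follows.
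\[
\begin{array}{l|cccc}
 & 2\times2 & 3\times3 & 4\times4 & 5\times5\\ \hline
\text{formula for the envelope} & 6 & 20 & 70 & 252\\
\text{test for real-valued functions} & 3 & 12 & 55 & 228\\
\text{test for functions with values in }(-\infty,+\infty] & 3 & 15 & 65 & 243
\end{array}
\]

Section~\ref{sec:prelim} collects the tools and settles the first row. This part is elementary.

Section~\ref{sec:real} settles the second row for all $m$ and $n$. The least number is
$d-mn+2$. It also suffices for functions whose effective domain is open and polyconvex, such as
stored energies that are finite exactly where the determinant is positive. The reason for the
saving is that one heavy atom next to the barycenter can take care of all $mn$ linear constraints.

Section~\ref{sec:extended} treats the third row. Here the barycenter can be an isolated solution
of the polynomial equations imposed by the atoms, and no nearby atom is available. We prove an
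upper bound by a topological argument. For $m,n\geq3$ we prove a lower bound by constructing large
sets that are not polyconvex although all their proper subsets are. The bounds agree for infinitely
many sizes, including those in the table. We do not determine the third row for all sizes.
Section~\ref{sec:conclusion} describes what is left open.

\subsection*{Contribution}
\begin{itemize}
\item showing that the formula for the envelope needs $d+1$ atoms, for a polynomial and on an open
set of matrices (Proposition~\ref{pro:envelope})
\item proving that exactly $d-mn+2$ atoms are needed to test real-valued functions
(Theorems~\ref{thm:real-upper} and~\ref{thm:real-lower}) and to reach their envelopes by iteration
(Corollary~\ref{cor:iteration})
\item bounding the number of atoms for extended-valued functions from above and, for $m,n\geq3$,
from below (Theorems~\ref{thm:ext-upper} and~\ref{thm:ext-lower})
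\item determining that number for $n\times n$ matrices if $n\leq9$ or $n-1$ is a power of two, and
for $m\times n$ matrices in the Hurwitz-Radon range with $m\geq3$ (Corollary~\ref{cor:exact})
\end{itemize}

\section{Null Lagrangians and polyconvex measures}\label{sec:prelim}

We fix the notation, quote two theorems, and prove two lemmas that supply atoms in general position.

Let $m,n\geq2$ and let $\M:=\R^{m\times n}$ carry the Euclidean norm. Let $q(X)\in\R^c$ be the
vector of all minors of $X$ of order at least two, and put
\[\textstyle
T(X):=(1,X,q(X))\in\R^{d+1},\qquad d=\binom{m+n}{m}-1,\qquad c=d-mn.
\]
A \emph{null Lagrangian} is a linear function of $T(X)$. The minors are linearly independent, so we
identify null Lagrangians with linear functionals on $\R^{d+1}$. We call a null Lagrangian $\ell$
\emph{pure} if $\ell(0)=0$ and $D\ell(0)=0$, that is, if it is a linear function of $q(X)$.

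We use the following standard facts \cite[Chapter~5]{dacorogna}. Translates, partial derivatives,
and homogeneous parts of null Lagrangians are null Lagrangians. Null Lagrangians are affine along
rank-one lines, hence in each row and in each column. In particular, a null Lagrangian that is
nonnegative on $\M$ is constant. A quadratic form is a null Lagrangian if and only if it vanishes on
the matrices of rank one. Such forms are called \emph{quadratic null Lagrangians}.

\begin{definition}
A \emph{measure} is a finitely atomic probability measure on $\M$. Its barycenter is denoted
by $\bar\mu$, and it is \emph{nontrivial} if it has more than one atom.
\begin{enumerate}
\item A measure $\mu$ is \emph{polyconvex} if $\int T\dd\mu=T(\bar\mu)$.
\item A set $K\subset\M$ is \emph{polyconvex} if it contains the barycenter of every polyconvex
measure on $K$.
\item A function $f\colon\M\to(-\infty,+\infty]$ is \emph{polyconvex} if it is a convex function of
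$T(X)$. The \emph{polyconvex envelope} $Pf$ is the supremum of the polyconvex functions below $f$.
\item The function $f$ satisfies $(J_k)$ if $f(\bar\mu)\leq\int f\dd\mu$ for every polyconvex
measure $\mu$ with at most $k$ atoms.
\end{enumerate}
We also write
\[\textstyle
R_kf(X):=\inf\{\int f\dd\mu:\text{$\mu$ is polyconvex, has at most $k$ atoms, and $\bar\mu=X$}\}.
\]
\end{definition}

Condition $(J_2)$ is rank-one convexity, and polyconvex functions satisfy $(J_k)$ for all $k$. The
following theorem is \cite[Theorem~6.8]{dacorogna}; see also \cite[Section~4.3]{hkw}.

\begin{theorem*}[Dacorogna]
If $f\colon\M\to(-\infty,+\infty]$ is bounded below, then $Pf$ is polyconvex and $Pf=R_{d+1}f$.
Hence $f$ is polyconvex if and only if it satisfies $(J_{d+1})$.
\end{theorem*}

The next one is the restriction to extreme points in \cite[Section~4.2]{hkw}, for a finite set.

\begin{theorem*}[Affine independence]
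Let $\mu$ be a measure on a finite set $F$, and let $\varphi\colon F\to\R^s$ and $f\colon F\to\R$.
There is a measure $\nu$ on $F$ with $\int\varphi\dd\nu=\int\varphi\dd\mu$ and
$\int f\dd\nu\leq\int f\dd\mu$ whose atoms have affinely independent images under $\varphi$.
\end{theorem*}

Translates of polyconvex measures are polyconvex. If $\mu$ is polyconvex and $\ell$ is a pure null
Lagrangian, then
\begin{equation}\label{eq:null}\textstyle
\int\ell(Y-\bar\mu)\dd\mu(Y)=0
\qquad\text{and}\qquad
\iint\ell(Y-Y')\dd\mu(Y)\dd\mu(Y')=0.
\end{equation}
Following \v{S}ver\'ak \cite{sverak}, we use the second identity to exclude polyconvex measures on
sets whose differences have a positive minor. A source of such sets is the subspace
\[
W:=\{X\in\M:x_{11}=x_{22},\ x_{12}=-x_{21}\},
\]
on which the minor $\Delta(X):=x_{11}x_{22}-x_{12}x_{21}$ equals $x_{11}^2+x_{12}^2$.

\begin{lemma}\label{lem:conformal}
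A pure null Lagrangian that is nonnegative on $W$ is a nonnegative multiple of $\Delta$.
\end{lemma}

\begin{proof}
Call an entry \emph{outer} if it is not in the upper left $2\times2$ corner. Coordinates on $W$ are
$u=x_{11}$, $x_{12}$, and the outer entries. The restriction of the null Lagrangian to $W$ is
nonnegative and affine in each outer entry, so it does not depend on them. It thus suffices to find,
for each minor other than $\Delta$ of order at least two, a monomial of its restriction that
contains an outer entry and occurs in no other minor.

If the minor has a monomial in outer entries only, we take that one. Otherwise, by the
Frobenius-K\"onig theorem, there are two cases. Either the minor has order three and contains the
corner. It then has a monomial $u^2x_{ij}$ with $i,j\geq3$. Or it has order two and contains exactly
one row or column of the corner. It then has a monomial $ux_{ij}$ with $x_{ij}$ outer and
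$\min\{i,j\}\leq2$. In both cases the monomial determines the rows and columns of the minor.
\end{proof}

We call $\Omega\subset\M$ \emph{irreducible} if, for every $s$, the zero set in $\Omega^s$ of a
polynomial is either all of $\Omega^s$ or nowhere dense. Linear subspaces have this property. So do
graphs of rational functions, taken over the set where the denominator is nonzero.

\begin{lemma}[Generic simplicial cones]\label{lem:generic}
Let $\Omega$ be irreducible, $\Omega'\subset\Omega$ relatively open, and $\varphi$ a polynomial map
from $\Omega$ to a vector space of dimension $s$. Let $\xi\neq0$ be an interior point of the convex
cone generated by $\varphi(\Omega')$, and let the polynomial $\chi$ not vanish identically on
$\Omega^s$. Then there are $Y_1,\dots,Y_s\in\Omega'$ with $\chi(Y_1,\dots,Y_s)\neq0$ such that
$\varphi(Y_1),\dots,\varphi(Y_s)$ is a basis in which $\xi$ has positive coordinates.
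\end{lemma}

\begin{proof}
The point $\xi$ is interior to the cone generated by the images of finitely many points of
$\Omega'$, and this persists when these points are moved slightly. Move them so that $\chi$ is
nonzero on every $s$-tuple of distinct points, and so that $\xi$ and the images of any $s-1$ points
form a basis. By Carath\'eodory's theorem for cones, $\xi$ is a positive combination of linearly
independent images. There must be $s$ of them.
\end{proof}

Recall that $\xi$ is interior to a convex cone if and only if every nonzero linear functional that
is nonnegative on the cone is positive at $\xi$.

\begin{proposition}[The formula for the envelope]\label{pro:envelope}
There is a nonnegative polynomial $f$ on $\M$ such that $Pf=0<R_df$ on a neighborhood of $0$.
\end{proposition}

\begin{proof}
Nonnegative null Lagrangians are constant, so $T(0)$ is interior to the cone generated by $T(\M)$.
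Lemma~\ref{lem:generic} gives a basis $T(X_0),\dots,T(X_d)$ in which $T(X)$ has positive coordinates
for $X=0$, hence for all $X$ near $0$. These coordinates sum to one. For
$f(Y):=\prod_i|Y-X_i|^2$ we get $Pf(X)=0$.

Suppose $R_df(X)=0$ and take a minimizing sequence of measures. Along a subsequence, each of the $d$
atoms either converges to some $X_i$ or stays away from all of them. In the second case
$|T|\leq Cf$ at that atom, since $\deg f>\deg T$, so its contribution to $\int T\dd\mu$ tends to
zero. Thus $T(X)$ is a combination of at most $d$ basis vectors, a contradiction.
\end{proof}

\section{Real-valued functions}\label{sec:real}

We show that $(J_{c+2})$ implies polyconvexity for real-valued functions that are bounded below, and
that $(J_{c+1})$ does not. For a function $f$ that is finite at the points involved, we abbreviate
$J(f,\mu):=\int f\dd\mu-f(\bar\mu)$.

\begin{theorem}[Upper bound]\label{thm:real-upper}
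Let $f\colon\M\to(-\infty,+\infty]$ be bounded below, and let $O:=\{f<+\infty\}$ be open and
polyconvex. If $f$ satisfies $(J_{c+2})$, then $f$ is polyconvex.
\end{theorem}

\begin{proof}
Otherwise a polyconvex measure $\mu$ on $O$ violates Jensen's inequality. Its barycenter lies
in $O$, and we may assume $\bar\mu=0$. By $(J_2)$, the function $f$ is separately convex, hence
continuous on $O$. Let $O'$ be an open set with compact closure in $O$ that contains $0$ and the
atoms of $\mu$. A sufficiently fine mollification $g$ of $f$ is smooth on $O'$ and satisfies
$J(g,\mu)<0$. As an average of translates of $f$, it satisfies $J(g,\nu)\geq0$ for all polyconvex
measures $\nu$ on $O'$ with barycenter $0$ and at most $c+2$ atoms. Subtracting an affine function,
we arrange $g(0)=0$ and $Dg(0)=0$. Then
\begin{equation}\label{eq:relaxed}\textstyle
\int q\dd\mu=0\qquad\text{and}\qquad\int g\dd\mu<0.
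\end{equation}

We now modify $\mu$ within $O'$, keeping \eqref{eq:relaxed} and disregarding the barycenter. A pure
null Lagrangian that is nonnegative near $0$ vanishes, since its lowest nonzero homogeneous part
would be nonnegative on $\M$. So $0$ is interior to $\conv q(O')$. After mixing $\mu$ with a small
multiple of a suitable measure, the $q$-images of its atoms affinely span $\R^c$. Any small
displacement of the atoms can then be compensated by a small change of the weights. Hence we may
assume that any $c$ of these images are linearly independent. The affine independence theorem, with
$\varphi=q$, gives a measure $\sum_iw_i^0\delta_{Y_i}$ that satisfies \eqref{eq:relaxed}, has positive
weights, and has affinely independent $q(Y_i)$. These vectors are linearly dependent, so there are
exactly $c+1$ of them.

For small $t$ and weights $w$ of sum one, let $Y(t,w):=-\frac{t}{1-t}\sum_iw_iY_i$ and consider
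\[\textstyle
\frac{1-t}{t}\,q(Y(t,w))+\sum_iw_i\,q(Y_i)=0.
\]
The first term extends smoothly by zero to $t=0$. The second is an affine bijection from the weights
of sum one onto $\R^c$. The implicit function theorem yields a solution $w(t)$ with $w(0)=w^0$. For
small $t>0$,
\[\textstyle
\nu_t:=(1-t)\,\delta_{Y(t,w(t))}+t\sum_iw_i(t)\,\delta_{Y_i}
\]
is a polyconvex measure on $O'$ with barycenter $0$ and at most $c+2$ atoms. But
$J(g,\nu_t)=t\sum_iw_i^0g(Y_i)+O(t^2)$ is negative, a contradiction.
\end{proof}

The theorem covers $O=\M$ and, for square matrices, $O=\{\det>0\}$.

\begin{theorem}[Lower bound]\label{thm:real-lower}
There is a coercive polynomial on $\M$ that satisfies $(J_{c+1})$ and is not polyconvex.
\end{theorem}

\begin{proof}
\emph{Step 1: the wells.}
Let $A$ be the matrix whose only nonzero entries are $a_{11}=1$ and $a_{22}=-1$. Then $-q(A)$ is the
coordinate vector of the minor $\Delta$. By Lemma~\ref{lem:conformal} it is interior to the cone
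generated by $q(W)$. Put $Y_0:=0$. Lemma~\ref{lem:generic} gives $Y_1,\dots,Y_c\in W$ and
$\epsilon_1,\dots,\epsilon_c>0$ such that $q(Y_1),\dots,q(Y_c)$ is a basis of $\R^c$ and
\begin{equation}\label{eq:circuit}\textstyle
q(A)+\sum_{j=1}^c\epsilon_j\,q(Y_j)=0,
\qquad
\Delta(Y_i-Y_j)>0\quad(0\leq i<j\leq c).
\end{equation}
By \eqref{eq:null}, the set $K:=\{Y_0,\dots,Y_c\}$ carries no nontrivial polyconvex measure.

Any $c$ of the vectors $q(A),q(Y_1),\dots,q(Y_c)$ are linearly independent. For $j=1,\dots,c$ there
is therefore a pure null Lagrangian $M_j$ with $M_j(A)=3$ and $M_j(Y_i)=1$ for $i\notin\{0,j\}$. Let
\[
Q(X):=-|X|^2+\Lambda\dist(X,\R A)^2.
\]
We have $Q(A)=-2$. The quadratic part of $M_j$ takes the value $3$ at $A$, as $A$ has rank two. So
we can fix $\Lambda$ such that, for each $j$, the sum of $Q$ and the quadratic part of $M_j$ is
positive definite. Let $h$ be a smooth function of compact support with $h=Q$ near $0$ and
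$h(X)=|X-Y_j|^2$ near $Y_j$ for $j\geq1$. Let $U_j$ be the open ball of radius $\rho$ about $Y_j$ and
$U:=U_0\cup\dots\cup U_c$.

\emph{Step 2: barycenters near the wells.}
We claim that for small $\rho$ there is $C$ such that
\begin{equation}\label{eq:local}\textstyle
J(h,\mu)\geq-C\int_{\M\setminus U}|T|\dd\mu
\end{equation}
for all polyconvex $\mu$ with at most $c+1$ atoms and barycenter $X\in U$. Let
$B(Y):=h(Y)-h(X)-Dh(X)(Y-X)$. As $h$ and $Dh$ vanish on $K$, we have $B=O(\rho)$ on $U$. By
\eqref{eq:null},
\[\textstyle
J(h,\mu)=\int\bigl(B(Y)+\ell(Y-X)\bigr)\dd\mu(Y)
\qquad\text{for }\ell\in\{\Delta,M_1,\dots,M_c\}.
\]
The integrand is at least $-C|T(Y)|$ everywhere. It remains to choose $\ell$ such that the atoms
in $U$ contribute a nonnegative amount. There are three cases.
\begin{itemize}
\item Let $X\notin U_0$, or let $\mu$ have no atom in $U_0$. Take $\ell=\Delta$. If $X$ and $Y$ lie in
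different balls, the integrand is positive by \eqref{eq:circuit}. If they lie in the same ball
$U_j$, $j\geq1$, it is $|Y-X|^2+\Delta(Y-X)\geq0$.
\item Let $X\in U_0$ and let $\mu$ have no atom in some $U_j$, $j\geq1$. Take $\ell=M_j$. The
integrand is $1+O(\rho)$ on $U_i$ for $i\notin\{0,j\}$. On $U_0$ it is $(Q+M_j)(Y-X)\geq0$.
\item Otherwise $X\in U_0$, and $\mu$ has exactly one atom in each of the $c+1$ balls. Let $Y\in U_0$
be the atom there and $\lambda$ its weight. Take $\ell=\Delta$. The other atoms contribute at least
$\gamma(1-\lambda)$, with $\gamma>0$ independent of $\rho$. Since $X$ is the barycenter,
$\lambda|Y-X|=O(1-\lambda)$. So the contribution of $Y$ is
$O(\lambda|Y-X|^2)=O(\rho(1-\lambda))$, which is smaller in modulus.
\end{itemize}

\emph{Step 3: all barycenters.}
Fix such a $\rho$. The function $\psi(X):=\dist(T(X),\conv T(K))$ is polyconvex and vanishes exactly
on $K$, and $\psi/|T|\to1$ at infinity. Choose $\eta>0$ with $\psi\geq4\eta|T|$ outside $U$, and
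$\eta'>0$ with $\eta'|Y_j|^2<\eta$ for all $j$. Let
\[
u(X):=\psi(X)+\eta'|X|^2,\qquad\beta(t):=\max\{t-\eta,0\}^2,\qquad g:=\beta\circ u.
\]
Then $g$ vanishes near $K$. Let $\mu$ be polyconvex with at most $c+1$ atoms, barycenter $X$, and
variance $\sigma^2=\int|Y-X|^2\dd\mu$. Then $J(u,\mu)\geq\eta'\sigma^2$ and
\[\textstyle
J(g,\mu)=\beta'(u(X))\,J(u,\mu)
+\int\bigl[\beta(u(Y))-\beta(u(X))-\beta'(u(X))(u(Y)-u(X))\bigr]\dd\mu(Y).
\]
The first term and the bracket are nonnegative.

If $u(X)\geq2\eta$, then $J(g,\mu)\geq2\eta\eta'\sigma^2$, whereas $J(h,\mu)\geq-C'\sigma^2$ since
$D^2h$ is bounded. If $u(X)<2\eta$, then $X\in U$, and for $Y\notin U$ the bracket is at least
$(u(Y)-2\eta)^2\geq4\eta^2|T(Y)|$. Together with \eqref{eq:local}, this shows that
$f:=h+\Lambda'g$ satisfies $(J_{c+1})$ for large $\Lambda'$.

Suppose $f$ is polyconvex. Being real-valued, it has a supporting null Lagrangian $\ell\leq f$ with
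$\ell(0)=f(0)=0$ \cite[Theorem~5.6]{dacorogna}. As $Df(0)=0$, this $\ell$ is pure. For small $t$ we
have $t^2\ell(A)=\ell(tA)\leq-2t^2$. Moreover, $\ell(Y_j)\leq f(Y_j)=0$. This contradicts
\eqref{eq:circuit}. Since $f$ is bounded below, there is a polyconvex measure $\mu_*$ with
$J(f,\mu_*)<0$.

\emph{Step 4: a polynomial.}
A fine mollification $f_1$ of $f$ satisfies $(J_{c+1})$ and $J(f_1,\mu_*)<0$, and $D^2f_1$ has
polynomial growth. Let the atoms of $\mu_*$ lie in $\{|X|<R\}$. Given $\delta>0$, choose a polynomial
$\pi$ with $\|D^2(\pi-f_1)\|\leq2\delta$ on $\{|X|\leq2R\}$, and put
\[
f_2(X):=\pi(X)+\delta|X|^2+(|X|/R)^{2s}.
\]
For large integers $s$, the polynomial $f_2$ is coercive, and the Hessian of its last term dominates
that of $\pi-f_1$ on $\{|X|\geq2R\}$. Then $f_2-f_1$ is convex, so $f_2$ satisfies $(J_{c+1})$. If
$\delta$ is small and then $s$ is large, we still have $J(f_2,\mu_*)<0$.
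\end{proof}

Kohn and Strang \cite{kohn-strang} obtain the rank-one convex envelope by iterating $R_2$. We can
now say when the same procedure gives the polyconvex envelope.

\begin{corollary}[Iterated relaxation]\label{cor:iteration}
The iterates $R_k^jf$ converge pointwise to $Pf$ as $j\to\infty$, for every $f\colon\M\to\R$ that is
bounded below, if and only if $k\geq c+2$.
\end{corollary}

\begin{proof}
The iterates decrease to a function between $Pf$ and $f$ that satisfies $(J_k)$. For $k\geq c+2$ it
is polyconvex by Theorem~\ref{thm:real-upper}, hence equal to $Pf$. For $k\leq c+1$ the polynomial of
Theorem~\ref{thm:real-lower} is a fixed point of $R_k$.
\end{proof}

\begin{remark}[Summary]
The least number of atoms for real-valued functions is $c+2=\binom{m+n}{m}-mn+1$. For $m=n=2$,
Theorem~\ref{thm:real-lower} is the known fact that rank-one convex polynomials need not be
polyconvex \cite{alibert-dacorogna}. For all other sizes it appears to be new. Step~3 is in the
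spirit of the extension of locally rank-one convex functions by M\"uller and \v{S}ver\'ak
\cite{mueller-sverak}. Polyconvex measures with one heavy atom, like $\nu_t$, are also used by Lorent
and Peng \cite{lorent-peng}.
\end{remark}

\section{Extended-valued functions}\label{sec:extended}

Let $k_\infty(m,n)$ be the least $k$ such that $(J_k)$ implies polyconvexity for all
$f\colon\M\to(-\infty,+\infty]$ that are bounded below. Section~\ref{sec:upper} bounds this number
from above, Section~\ref{sec:lower} bounds it from below, and Section~\ref{sec:exact} compares the
bounds.

\begin{definition}
A bilinear map $\R^a\times\R^b\to\R^e$ is \emph{nonsingular} if it vanishes only when one of its
arguments does. The least $e$ for which such a map exists is denoted by $a\#b$
\cite[Chapter~12]{shapiro}. Let $r(m,n)$ be the least codimension of a subspace of $\M$ on which some
quadratic null Lagrangian is positive definite.
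\end{definition}

\subsection{An upper bound from nonsingular bilinear maps}\label{sec:upper}

We remove one atom at a time. No regularity of $f$ is assumed.

\begin{theorem}[Upper bound]\label{thm:ext-upper}
We have $k_\infty(m,n)\leq d-\bigl((m-1)\#n\bigr)$.
\end{theorem}

\begin{proof}
Let $k\leq d+1$ be such that $e:=d+1-k\leq(m-1)\#n$. Then $k\geq3$, as $(m-1)\#n\leq(m-1)n$. It
suffices to show that $(J_{k-1})$ implies $(J_k)$. By the affine independence theorem we need only
consider atoms $X_1,\dots,X_k$ at which $f$ is finite and for which $T(X_1),\dots,T(X_k)$ are
linearly independent. Choose null Lagrangians $\lambda_i$ with $\lambda_i(X_j)=\delta_{ij}$.
Subtracting $\sum_if(X_i)\lambda_i$, which does not affect Jensen's inequality, we assume $f(X_i)=0$.

The span of the $T(X_i)$ is the kernel of a vector $\ell=(\ell_1,\dots,\ell_e)$ of null Lagrangians.
On $Z:=\{X\in\M:\ell(X)=0\}$ we have $T(X)=\sum_i\lambda_i(X)T(X_i)$. In particular
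$\sum_i\lambda_i=1$ on $Z$, and $\lambda=(\lambda_1,\dots,\lambda_k)$ embeds $Z$ with a linear
inverse. Let $Z_\geq$ and $Z_>$ be the subsets of $Z$ on which all $\lambda_i$ are nonnegative and
positive, respectively. The set $Z_\geq$ is compact. We have to show that
\[
B:=\{X\in Z_\geq:f(X)>0\}
\]
is empty. Let $Z^\circ$ be the set of $X\in Z_>$ for which $\ker D\ell(X)$ contains no matrix of rank
one. It is semialgebraic and open in $Z$.

\emph{Step 1: $B\subset Z^\circ$.}
By $(J_{k-1})$ we have $f\leq0$ on $Z_\geq\setminus Z_>$. If $X\in Z_>\setminus Z^\circ$, then $Z$
contains a rank-one line through $X$, because $\ell$ is affine on such lines. This line meets
$Z_\geq\setminus Z_>$ on both sides of $X$. So $f(X)\leq0$ by $(J_2)$.

\emph{Step 2: $Z^\circ$ is a manifold, and the first row is a submersion $Z^\circ\to\R^n$.}
Let $X\in Z^\circ$. The restriction of $D\ell(X)$ to the matrices with zero first row defines a
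nonsingular bilinear map on $\R^{m-1}\times\R^n$. Its range has dimension at least $(m-1)\#n\geq e$,
so this restriction is onto $\R^e$. Both claims follow.

\emph{Step 3: a criterion.}
Let $X\in Z_\geq$ and $I:=\{i:\lambda_i(X)>0\}$. Let $\Gamma\subset Z_\geq\setminus B$ be connected,
with $\lambda_i=0$ on $\Gamma$ for $i\notin I$. Suppose that two opposite unit vectors $\pm v$ are
limits of $(\lambda(Y)-\lambda(X))/|\lambda(Y)-\lambda(X)|$ along sequences $Y\to X$ in
$\Gamma\setminus\{X\}$. We claim that $X$ is not in the closure $\overline B$.

The vector $v$ is supported in $I$ and its entries sum to zero. Hence there are $Y_\pm\in\Gamma$ such
that the maximum of $\lambda_i(Y_\pm)/\lambda_i(X)$ over $i\in I$ is attained only at indices with
$\pm v_i>0$. For $X'\in Z_>$ close to $X$, the same holds for the maximum of
$\lambda_i(Y_\pm)/\lambda_i(X')$ over all $i$. As $\Gamma$ is connected, there is $Y\in\Gamma$ for
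which $\tau:=\max_i\lambda_i(Y)/\lambda_i(X')$ is attained at two indices. Then
\[\textstyle
\tau^{-1}\delta_Y+\sum_i\bigl(\lambda_i(X')-\tau^{-1}\lambda_i(Y)\bigr)\delta_{X_i}
\]
is a polyconvex measure with barycenter $X'$ and at most $k-1$ atoms. So $f(X')\leq0$, which proves
the claim.

\emph{Step 4: $\overline B\setminus Z^\circ$ is finite.}
Partition $Z_\geq\setminus Z^\circ$ according to the set $I$. Each part is semialgebraic, hence a
finite union of connected smooth submanifolds \cite[Proposition~2.9.10]{bcr}. At a point of one of
positive dimension, Step~3 applies with that submanifold as $\Gamma$, which misses $B$ by Step~1.

\emph{Step 5: $\overline B\cap Z^\circ$ is open in $Z^\circ$.}
Otherwise some chart of $Z^\circ$ contains a closed ball whose interior $\Gamma$ misses
$\overline B$ and whose boundary contains a point $X\in\overline B$. By Step~2 the ball has dimension
at least $n\geq2$. So its boundary has a pair of opposite tangent directions at $X$, and both are
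limit directions of $\Gamma$. This contradicts Step~3.

By Steps~2 and~5, the first rows of the matrices in $\overline B\cap Z^\circ$ form a bounded open
subset of $\R^n$. Its boundary is finite, by Step~4 and the compactness of $\overline B$. Since
$n\geq2$, this set is empty. Hence so is $B$.
\end{proof}

The use of connectedness to save one atom in Step~3 resembles Fenchel's refinement of
Carath\'eodory's theorem; see \cite{hanner-radstrom}.

\subsection{Minimal sets that are not polyconvex}\label{sec:lower}

Throughout this section $m,n\geq3$ and $r:=r(m,n)$.

\begin{theorem}[Lower bound]\label{thm:ext-lower}
Let $m,n\geq3$. There is a set $K$ of $d-r$ matrices that carries exactly one nontrivial polyconvex
measure. Every point of $K$ is an atom of this measure, and its barycenter is not in $K$.
Consequently, $k_\infty(m,n)\geq d-r$.
\end{theorem}

The last assertion follows from the others. Indeed, the function that is $0$ on $K$ and $+\infty$
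elsewhere satisfies $(J_{d-r-1})$ and is not polyconvex. It is also lower semicontinuous.

The construction takes place in the zero set of a quadratic null Lagrangian $N$. We start from a
measure with five atoms and barycenter $0$. We add $c-5$ points far from these atoms and $mn-r$
points close to one of them, at first with weight zero. Then we move the five atoms so that all
weights become positive. The definiteness of $N$ on a subspace of codimension $r$ prevents other
barycenters from appearing near $0$.

We call the upper left $3\times3$ submatrix the \emph{block}. We identify $(x,y,z)\in\R^3$ with the
matrix that has $x_{11}=x$, $x_{22}=y$, $x_{33}=z$ and zeros elsewhere, and we call these matrices
\emph{diagonal}. Let $K_0$ consist of
\[
X_1=(-4,-4,-4),\quad X_2=(2,2,2),\quad X_3=(2,-1,-1),\quad X_4=(-1,2,-1),\quad X_5=(-1,-1,2),
\]
and let $\mu_0$ give them the weights $\frac1{27}(1,2,8,8,8)$.

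\begin{lemma}[Five diagonal matrices]\label{lem:five}~
\begin{enumerate}
\item The only nontrivial polyconvex measure on $K_0$ is $\mu_0$, and $\bar\mu_0=0$.
\item If a null Lagrangian vanishes on $K_0$, and its restriction to the diagonal matrices has zero
gradient at $0$ or at $X_1$, then this restriction is zero. Hence $q(K_0)$ and $q(K_0-X_1)$ both span
the four-dimensional coordinate subspace of the principal minors of the block.
\item For each $X\in K_0$, some pure null Lagrangian is positive on $(K_0\setminus\{X\})-X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Null Lagrangians restrict to the eight-dimensional space of polynomials that are affine in each of
$x,y,z$. The $\mu_0$-integrals of $x$, $xy$, and $xyz$ vanish. By symmetry, $\mu_0$ is polyconvex with
barycenter $0$. The functions $1,x,y,z,xy$ are linearly independent on $K_0$. So the $T(X_i)$ are
linearly independent, and the restrictions that vanish on $K_0$ form a space of dimension three. It
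contains
\[
\varphi_1:=x(4+y)(4+z)-3yz(4+x)
\]
and its cyclic permutations $\varphi_2,\varphi_3$. The Jacobian matrix of
$(\varphi_1,\varphi_2,\varphi_3)$ is $16$ times the identity at $0$ and $-48$ times the identity
at $X_1$. So the $\varphi_i$ are a basis of that space, and (2) follows.

We determine the common zeros of the $\varphi_i$. If one coordinate is $-4$, the equations force all
three to be $-4$. Otherwise the substitution $t\mapsto3t/(4+t)$ in each coordinate turns them into
$u_1=u_2u_3$, $u_2=u_3u_1$, $u_3=u_1u_2$. The solutions are $0$ and the sign vectors of product one,
which correspond to $0$ and $X_2,\dots,X_5$. Thus a polyconvex measure on $K_0$ has its barycenter in
$K_0\cup\{0\}$. By linear independence it is determined by its barycenter, which gives (1).

For (3), take $xy+yz+zx$ at $X_1$ and $X_2$, take $5yz-xy-xz$ at $X_3$, and permute the variables
for $X_4$ and $X_5$. The products stand for principal minors.
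\end{proof}

Let $N$ be a quadratic null Lagrangian with $mn-r$ positive eigenvalues. We have $mn-r\geq2$, as
$\Delta$ has two. The number $mn-r$ is maximal, so small perturbations of $N$ preserve it. On the
block, $N(X)=\langle C,\cof X\rangle$, and we may assume that $C$ is invertible. The substitution
$X\mapsto GX$, with $G\in GL(3)$ acting on the first three rows, replaces $C$ by $(\cof G)^TC$. Every
matrix of positive determinant is of the form $\cof G$. So we can make $C$ plus or minus a cyclic
permutation matrix, which has zero diagonal. After a further perturbation, we may assume the
following.
\begin{equation}\label{eq:N}
\begin{minipage}{0.85\textwidth}
The coefficient in $N$ of a $2\times2$ minor is zero if and only if it is one of the three principal
$2\times2$ minors of the block.
\end{minipage}
\end{equation}
Then $N$ vanishes on the diagonal matrices. If $\{a,b,t\}=\{1,2,3\}$, then on the diagonal matrices
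$\partial N/\partial x_{ab}$ is a nonzero multiple of $x_{tt}$. In particular, $V:=\{N=0\}$ is a smooth
hypersurface near each $X_i$. Let $\cT\subset\R^{d+1}$ be spanned by the vectors $T(X_i)$ and
$DT(X_i)v$, where $v\in\ker DN(X_i)$ and $i=1,\dots,5$. Let
\[
H:=\{\zeta\in\R^c:N(\zeta)=0\},
\]
and let $H_0\subset H$ consist of the vectors whose only nonzero coordinates belong to minors of the
block.

\begin{lemma}[Moving the five atoms]\label{lem:tangent}
We have $\R\times\M\times H_0\subset\cT$.
\end{lemma}

\begin{proof}
Let the null Lagrangian $\ell$ vanish on $\cT$. Then $\ell(X_i)=0$ and $D\ell(X_i)=\theta_iDN(X_i)$
with real numbers $\theta_i$. By Lemma~\ref{lem:five}~(2), $\ell$ vanishes on the diagonal matrices.
On these matrices, $\partial\ell/\partial x_{ab}$ is an affine function of $x_{tt}$ if
$\{a,b,t\}=\{1,2,3\}$. Hence $\theta_i=\theta_j$ whenever $X_i$ and $X_j$ agree in a coordinate. So
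$\theta_2=\dots=\theta_5$.

Let $\ell':=\ell-\theta_2N$. The affine function $\partial\ell'/\partial x_{ab}$ vanishes at
$x_{tt}=2$ and at $x_{tt}=-1$, hence identically. This gives $\theta_1=\theta_2$. It also shows that
the non-principal minors of the block have coefficient zero in $\ell'$. The same holds for the
principal minors and the constant, since $\ell'$ vanishes on the diagonal matrices. Finally,
$D\ell'(0)=\int D\ell'\dd\mu_0=0$, as $\mu_0$ is polyconvex. Thus $\ell'$ vanishes on
$\R\times\M\times H_0$, and so does $\ell$.
\end{proof}

Exchanging the second and third columns turns $W$ and $\Delta$ into
\[
W':=\{X:x_{11}=x_{23},\ x_{21}=-x_{13}\},\qquad\Delta'(X):=x_{11}x_{23}-x_{13}x_{21}.
\]
The minor $\Delta'$ vanishes on the diagonal matrices. Let $N_j:=\partial N/\partial x_{3j}$ and
\[
\Omega:=\{Y\in W':N(Y)=0,\ N_1(Y)\neq0\}.
\]
This is a cone. Solving for $x_{31}$ exhibits it as the graph of a rational function, so it is
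irreducible.

\begin{lemma}\label{lem:Omega}~
\begin{enumerate}
\item A pure null Lagrangian that is nonnegative on $\Omega$ is a linear combination of $N$ and
$\Delta'$. If it vanishes on $\Omega$, it is a multiple of $N$.
\item The set $q(\Omega-X_1)$ spans $\R^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be any null Lagrangian that is nonnegative on $\Omega$, and let
$\ell_j:=\partial\ell/\partial x_{3j}$. Fix all rows of $Y\in W'$ except the third, with
$N_1(Y)\neq0$. As a function of the third row, $\ell$ is affine and nonnegative on the hyperplane
$N=0$, hence constant on it. By density, $\ell_jN_1=\ell_1N_j$ on $W'$ for all $j$.

Use the entries other than $x_{11},x_{21}$ as coordinates on $W'$. By \eqref{eq:N}, the linear form
$N_1$ depends on each of $x_{22},\dots,x_{2n}$. The linear form $N_2$ does not depend on $x_{22}$, and
it is nonzero on $W'$, where it depends on $x_{23}=x_{11}$. So $N_1$ does not divide $N_2$, and
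$\ell_1=gN_1$ on $W'$ for a polynomial $g$. Now $\ell_1$ is independent of the first column and affine
in each other column, and $N_1$ has degree one in each other column. Hence $g$ is constant, and
\begin{equation}\label{eq:g}
\ell_j=gN_j\quad\text{on }W',\qquad j=1,\dots,n.
\end{equation}

(1) By \eqref{eq:g}, the restriction of $\ell-gN$ to $W'$ does not depend on the third row. So it is
nonnegative where $N_1\neq0$, hence on all of $W'$. If $\ell$ is pure, Lemma~\ref{lem:conformal} shows
that $\ell-gN$ is a multiple of $\Delta'$. The second assertion follows since $\Delta'$ does not vanish
identically on $\Omega$.

(2) Let $\ell$ vanish on $\Omega$ and satisfy $\ell(X_1)=0$ and $D\ell(X_1)=0$. We must show $\ell=0$.
Its homogeneous parts vanish on the cone $\Omega$. By (1), $\ell=\alpha+tN$ with $\alpha$ linear.
Applied to $\alpha$, equation \eqref{eq:g} shows that $\alpha$ does not involve $x_{31}$. Thus
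$0=\ell_1(X_1)=tN_1(X_1)$. This gives $t=0$, and then $\alpha=0$.
\end{proof}

\begin{lemma}[The far points]\label{lem:far}
There are $Y_1,\dots,Y_{c-5}\in V$ such that $K_1:=K_0\cup\{Y_1,\dots,Y_{c-5}\}$ has the following
properties.
\begin{enumerate}
\item The set $q(K_1)$ spans $H$, and $\sum_j\epsilon_jT(Y_j)\in\cT$ for some $\epsilon_j>0$.
\item The set $q(K_1-X_1)$ spans a hyperplane of $\R^c$, which does not contain the coordinate vector
of $\Delta'$.
\item The only nontrivial polyconvex measure on $K_1$ is $\mu_0$.
\item For each $X\in K_1$, some pure null Lagrangian $\omega_X$ is positive on
$(K_1\setminus\{X\})-X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quotient $E:=H/\spn q(K_0)$ has dimension $c-5$. The image $E_0$ of $H_0$ has dimension five. Let
$\varphi\colon\Omega\to E$ be induced by $q$, and let
\[
\Omega':=\{Y\in\Omega:\Delta'(Y-X_i)>0\text{ for }i=1,\dots,5\}.
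\]
The points $Y\in\Omega$ with $\Delta'(Y)>0$ are dense in $\Omega$, and their large multiples lie in
$\Omega'$. By irreducibility and Lemma~\ref{lem:Omega}~(1), $\varphi(\Omega')$ spans $E$. So the
convex cone it generates has nonempty interior.

This interior meets $E_0$. Otherwise a nonzero functional on $E$ vanishes on $E_0$ and is nonnegative
on $\varphi(\Omega')$. Represent it by a pure null Lagrangian $\ell$. Subtracting a multiple of $N$, we
may assume that $\ell$ contains no minor of the block. The highest nonzero homogeneous part of $\ell$
is nonnegative on $\Omega$, so it is a combination of $N$ and $\Delta'$. By \eqref{eq:N}, every nonzero
combination contains a minor of the block, a contradiction. Choose $\xi\in E_0\setminus\{0\}$ in that
interior.

Let $\chi_1(Y_1,\dots,Y_{c-5})$ be the determinant of the $c$ vectors given by the $q(Y_j-X_1)$, the
$q(X_i-X_1)$ for $i=2,\dots,5$, and the coordinate vector of $\Delta'$. The last five are linearly
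independent by Lemma~\ref{lem:five}~(2). By Lemma~\ref{lem:Omega}~(2), $\chi_1$ does not vanish
identically on $\Omega^{c-5}$. Apply Lemma~\ref{lem:generic} with
$\chi:=\chi_1\prod_{i<j}\Delta'(Y_i-Y_j)$.

The resulting points satisfy (2). The $\varphi(Y_j)$ form a basis of $E$, and
$\sum_j\epsilon_jq(Y_j)\in H_0$ for the coordinates $\epsilon_j>0$ of $\xi$. So (1) holds by
Lemma~\ref{lem:tangent}. On a difference of two distinct points of $K_1$, the minor $\Delta'$ is zero
if both lie in $K_0$ and positive otherwise. By \eqref{eq:null}, a nontrivial polyconvex measure on
$K_1$ is carried by $K_0$, which gives (3). For (4), take $\Delta'$ at the points $Y_j$. At the points
of $K_0$, add a large multiple of $\Delta'$ to the functions of Lemma~\ref{lem:five}~(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext-lower}]
\emph{Step 1: the linear span.}
Let $\cA$ be the space of null Lagrangians that vanish on $K_1$. As $K_1$ has $c$ points,
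$\dim\cA\geq mn+1$. The elements of $\cA$ vanish at $0=\bar\mu_0$. By Lemma~\ref{lem:far}~(1), the map
$\ell\mapsto D\ell(0)$ from $\cA$ to the dual space $\M^*$ has kernel $\R N$. So it is onto and
$\dim\cA=mn+1$. By Lemma~\ref{lem:far}~(2), the map $\ell\mapsto D\ell(X_1)$ has a one-dimensional
kernel $\R M$, so it is onto as well. Moreover, the quadratic part $M^{(2)}$ of $M(X_1+\cdot\,)$ is
nonzero. Since $DN(X_1)\neq0$, we have $M\notin\R N$ and so $DM(0)\neq0$. It follows that
\[
D\ell(0)\,\Phi v=D\ell(X_1)\,v\qquad(\ell\in\cA)
\]
defines a linear isomorphism $\Phi\colon\ker DN(X_1)\to\ker DM(0)$ between two hyperplanes of $\M$.

The form $N$ takes positive values on every hyperplane, because $mn-r\geq2$. The form $M^{(2)}$ does
not vanish on a hyperplane, because a product of two nonzero linear forms cannot vanish on all
matrices of rank one. So there is $v\in\ker DN(X_1)$ with
\[
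N(\Phi v)>0\qquad\text{and}\qquad M^{(2)}(v)\neq0.
\]
Extend $\Phi v$ to a basis of a subspace $S$ of dimension $s:=mn-r$ on which $N$ is positive definite.
Perturbing a second basis vector, we arrange that $DM(0)$ does not vanish on $S$. Let
\[
\cA_S:=\{\ell\in\cA:D\ell(0)|_S=0\}.
\]
This space has dimension $r+1$. It contains $N$ but not $M$. Its common kernel $L\subset\R^{d+1}$ has
dimension $d-r=c+s$, and
\begin{equation}\label{eq:isolated}
(0,w,0)\in L\quad\Longrightarrow\quad w\in S\qquad(w\in\M).
\end{equation}

\emph{Step 2: the near points.}
Let $Z:=T^{-1}(L)\subset V$. The map $\ell\mapsto D\ell(X_1)$ is injective on $\cA_S$. So near $X_1$
the set $Z$ is an analytic manifold, and $v$ is tangent to it since $\Phi v\in S$. Let $\gamma$ be a
smooth curve in $Z$ with $\gamma(0)=X_1$ and $\gamma'(0)=v$. If $\ell\in\cA$ vanishes on $Z$ near
$X_1$, then $D\ell(X_1)=D\ell'(X_1)$ for some $\ell'\in\cA_S$, so $\ell-\ell'\in\R M$. As
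$M(\gamma(t))=t^2M^{(2)}(v)+O(t^3)$, we get $\ell=\ell'$. Therefore a basis $\ell_1,\dots,\ell_s$ of
$\cA$ modulo $\cA_S$ is linearly independent on a small connected neighborhood of $X_1$ in $Z$. By
analyticity, $\det(\ell_i(Z_j))\neq0$ for a dense set of tuples $(Z_1,\dots,Z_s)$ from that
neighborhood. For such tuples, $T(K_1\cup\{Z_1,\dots,Z_s\})$ is a basis of $L$.

Adding a multiple of $M(X_1+\cdot\,)$ to $\omega_{X_1}$ does not change its values on $K_1-X_1$. We may
thus assume that its quadratic part $\omega$ satisfies $\omega(v)>\kappa|v|^2$ for some $\kappa>0$.
With $Z_0:=X_1$, the open conditions
\begin{equation}\label{eq:cluster}
\omega(Z_i-Z_j)>\kappa|Z_i-Z_j|^2\qquad(0\leq i<j\leq s)
\end{equation}
hold for distinct points on $\gamma$ close to $X_1$. So there are $Z_1,\dots,Z_s\in Z$, arbitrarily
close to $X_1$, that satisfy \eqref{eq:cluster} and complete $T(K_1)$ to a basis of $L$.

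\emph{Step 3: positive weights.}
For such points consider
\[\textstyle
F(X',a,b,b'):=\sum_{i=1}^5a_iT(X_i')+\sum_{j=1}^{c-5}b_jT(Y_j)+\sum_{l=1}^sb_l'T(Z_l)
\in\R\times\M\times H,
\]
where $X_i'\in V$ is near $X_i$. At the point where $X_i'=X_i$, $a$ is the weight vector of $\mu_0$, and
$b=b'=0$, we have $F=T(0)$. There the derivative in $(X',a)$ has range $\cT$. By
Lemma~\ref{lem:tangent} and Lemma~\ref{lem:far}~(1), the derivative in $(X',a,b)$ is onto
$\R\times\M\times H$. So $F^{-1}(T(0))$ is locally a manifold, and it has a tangent vector with
$\dot b'_l=1$ for all $l$. By Lemma~\ref{lem:far}~(1) it also has one with $\dot b_j=\epsilon_j$ and
$\dot b'=0$. Adding a large multiple of the second to the first makes all $\dot b_j$ and $\dot b_l'$
positive. We follow a curve in this direction. It gives arbitrarily small displacements of
$X_1,\dots,X_5$ in $V$ after which all $d-r$ points are the atoms of a polyconvex measure with
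barycenter $0$.

Choosing first the near points and then a sufficiently small displacement, we obtain a sequence of
sets $K^\nu\subset V$, each with $d-r$ points, with the following properties.
\begin{itemize}
\item The vectors $T(K^\nu)$ are linearly independent, and $T(0)$ is a positive combination of all of
them. Their span $L^\nu$ converges to $L$.
\item The points of $K^\nu$ converge to points of $K_1$. Exactly $s+1$ of them converge to $X_1$, and
these satisfy \eqref{eq:cluster}. Exactly one converges to each other point of $K_1$.
\end{itemize}

\emph{Step 4: uniqueness.}
By linear independence, $0\notin K^\nu$, and $K^\nu$ carries only one polyconvex measure with
barycenter $0$. It remains to show that, for large $\nu$, every nontrivial polyconvex measure on
$K^\nu$ has barycenter $0$. Otherwise, along a subsequence, there are nontrivial polyconvex measures
$\mu^\nu$ on $K^\nu$ with barycenters $X^\nu\neq0$ that converge to a polyconvex measure on $K_1$. By
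Lemma~\ref{lem:far}~(3), the limit is $\mu_0$ or a point measure.

Let the limit be $\mu_0$. Then $X^\nu\to0$, and we may assume $X^\nu/|X^\nu|\to w$. The vectors
$(T(X^\nu)-T(0))/|X^\nu|\in L^\nu$ converge to $(0,w,0)$. So $w\in S$ by \eqref{eq:isolated}, and
$N(w)>0$. But $N(X^\nu)=\int N\dd\mu^\nu=0$, which gives $N(w)=0$.

Let the limit be $\delta_X$ with $X\in K_1$. Let $\mu'$ be the normalized restriction of $\mu^\nu$ to
the points that converge to $X$, let $\sigma^2$ be its variance, and let $t\to0$ be the mass of the
other points. Then $X^\nu-\bar\mu'=O(t)$ and $\int|Y-X^\nu|^2\dd\mu'=\sigma^2+O(t^2)$. The quadratic
part $\omega_X^{(2)}$ of $\omega_X$ satisfies
\[\textstyle
\int\omega_X^{(2)}(Y-X^\nu)\dd\mu'
=\frac12\iint\omega_X^{(2)}(Y-Y')\dd\mu'\dd\mu'+\omega_X^{(2)}(\bar\mu'-X^\nu)
\geq\kappa\sigma^2-O(t^2).
\]
Here we use \eqref{eq:cluster} if $X=X_1$. Otherwise $\mu'$ is a point measure and $\sigma=0$. The
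higher order terms of $\omega_X$ contribute $o(\sigma^2+t^2)$. At the other points,
$\omega_X(Y-X^\nu)$ exceeds a constant $\kappa'>0$ by Lemma~\ref{lem:far}~(4). By \eqref{eq:null}, for
large $\nu$,
\[\textstyle
0=\int\omega_X(Y-X^\nu)\dd\mu^\nu\geq\frac12\kappa\sigma^2+\frac12\kappa't.
\]
Thus $\sigma=t=0$ and $\mu^\nu$ is trivial. Both cases are contradictory, so $K:=K^\nu$ has the stated
properties for large $\nu$.
\end{proof}

\subsection{Exact values}\label{sec:exact}

We estimate $r(m,n)$ and compare it with $(m-1)\#n$. We use three classical facts, all found in
\cite{shapiro}.
\begin{itemize}
\item A bilinear map $b\colon\R^m\times\R^n\to\R^n$ with $|b(x,y)|=|x||y|$ exists if $m\leq\varrho(n)$.
Here $\varrho$ is the Hurwitz-Radon function: $\varrho(n)=8i+2^j$ if $n$ is an odd multiple of
$2^{4i+j}$ with $0\leq j\leq3$.
\item In particular, such maps exist for $m=n=4$ and $m=n=8$.
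\item By the theorem of Stiefel and Hopf, $a\#b\leq e$ implies $(x+y)^e=0$ in
$\mathbb{F}_2[x,y]/(x^a,y^b)$.
\end{itemize}

\begin{lemma}\label{lem:r}~
\begin{enumerate}
\item If a bilinear map $b\colon\R^m\times\R^n\to\R^e$ satisfies $|b(x,y)|=|x||y|$, then
$r(m,n)\leq e$.
\item We have $r(n,n)\leq2n-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\tilde b\colon\M\to\R^e$ be the linear map with $\tilde b(x\otimes y)=b(x,y)$. The form
$|X|^2-|\tilde bX|^2$ vanishes on the matrices of rank one and is positive definite on $\ker\tilde b$.

(2) Write $a_{ij}:=x_{ij}-x_{ji}$. Let $S$ be defined by the $2n-2$ equations
\[\textstyle
\tr X=0,\qquad\sum_{i<j,\ i+j=t}a_{ij}=0\quad(t=3,\dots,2n-1).
\]
Suppose that no quadratic null Lagrangian is positive definite on $S$. Separating these forms from
the positive definite cone, we find finitely many matrices in $S$, not all zero, over which every
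quadratic null Lagrangian sums to zero. Denote summation over these matrices by $\langle\cdot\rangle$.

We show by induction on $t=i+j$ that $a_{ij}$ vanishes on all of them. For $i<k<l<j$, the Pfaffian
$a_{ik}a_{lj}-a_{il}a_{kj}+a_{ij}a_{kl}$ vanishes on the matrices of rank one, so it is a null
Lagrangian. If $i+j=k+l=t$, then $a_{ik}$ and $a_{il}$ vanish by induction, and
$\langle a_{ij}a_{kl}\rangle=0$. Squaring the $t$-th equation gives
$\sum_{i<j,\ i+j=t}\langle a_{ij}^2\rangle=0$, as required. So the matrices are symmetric and traceless.
On such matrices the null Lagrangian $\tr(X^2)-(\tr X)^2$ equals $|X|^2$. Hence they are all zero, a
contradiction.
\end{proof}

\begin{corollary}\label{cor:exact}~
\begin{enumerate}
\item For $n\geq2$ and $d=\binom{2n}{n}-1$ we have
\[
d-2n+2\ \leq\ k_\infty(n,n)\ \leq\ d-2^{\lceil\log_2n\rceil}.
\]
The upper bound is attained if $n\leq9$ or if $n-1$ is a power of two.
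\item If $3\leq m\leq\varrho(n)$, then $k_\infty(m,n)=\binom{m+n}{m}-1-n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Let $2^j<n\leq2^{j+1}$. The monomial $x^{2^j-1}y^{2^j}$ has an odd coefficient in
$(x+y)^{2^{j+1}-1}$ and is nonzero modulo $(x^{n-1},y^n)$. Hence $(n-1)\#n\geq2^{j+1}$, and
Theorem~\ref{thm:ext-upper} gives the upper bound. The lower bound follows from
Theorem~\ref{thm:real-lower} if $n=2$, and from Theorem~\ref{thm:ext-lower} and Lemma~\ref{lem:r}~(2)
if $n\geq3$. The two bounds coincide if $n-1$ is a power of two. For $n=4,6,7,8$, restrict the
multiplication of quaternions or octonions to $\R^n\times\R^n$ and use Lemma~\ref{lem:r}~(1).

(2) We have $r(m,n)\leq n\leq(m-1)\#n$. Apply Theorems~\ref{thm:ext-upper} and~\ref{thm:ext-lower}.
\end{proof}

\begin{remark}[Summary]
For $m,n\geq3$ we have shown $d-r(m,n)\leq k_\infty(m,n)\leq d-((m-1)\#n)$. For square matrices of
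every size $n\geq3$, extended-valued functions need strictly more atoms than real-valued ones. The
saving against Dacorogna's bound is of order $n$ for the former and $n^2-1$ for the latter. The use of
definite combinations of minors to exclude polyconvex measures is due to \v{S}ver\'ak \cite{sverak}
and has been studied on subspaces by Lorent and Peng \cite{lorent-peng}. The induction over
antidiagonals in Lemma~\ref{lem:r}~(2) adapts an argument of Johnston \cite{johnston} on entangled
subspaces.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

As far as the number of atoms is concerned, the representation of the polyconvex envelope in
\cite{hkw} is optimal. Fewer atoms suffice once the relaxation is iterated, or if one only wants to
decide polyconvexity. In three-dimensional elasticity, twelve atoms decide polyconvexity for stored
energies that are bounded below and finite exactly on $\{\det>0\}$. Fifteen are needed, and suffice,
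when arbitrary constraints on the deformation gradient are admitted.

We have not determined $k_\infty(m,n)$ for all sizes. The numbers $a\#b$ in the upper bound are
themselves unknown in general, and Theorem~\ref{thm:ext-lower} does not cover $\min\{m,n\}=2$. Our
examples are obtained by general position and approximation. We have no bound on the degree of the
polynomial in Theorem~\ref{thm:real-lower}, and the examples are not required to be frame-indifferent.
It would be interesting to know the optimal numbers of atoms under either restriction.

\end{document}
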